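# An Infinite-Order Phase Transition for Two-Community Detection in Multi-layer Networks with Personalized Edge Flipping

Claude

*Autonomous unpublished manuscript*

*Abstract:* Personalized edge flipping lets each node choose a privacy preference in $[0,1]$, and sets the privacy budget of an edge from the preferences of its endpoints. We determine how accurately communities can be detected under these budgets. The model is a sparse multi-layer block model with two symmetric communities, uniformly random labels, no degree heterogeneity and known parameters. When the total signal strength tends to a finite $\lambda$ and the preferences have a limiting distribution on $(0,1]$, we find the limit of the smallest expected Hamming error. The minimum is over all estimators and all mechanisms that randomize the entries independently within the budgets. If the preference density is largest at $1$, with value $p_1$, and is Lipschitz there, random guessing can be beaten exactly when $\lambda>\lambda_c=2/(\pi p_1)$. This transition has infinite order: at $\lambda=(1+\eta)\lambda_c$, the best improvement over guessing is $\exp(-\pi^2/\sqrt{32\eta})$ up to constant factors as $\eta\downarrow0$. Both conclusions persist if all but an arbitrarily small fixed fraction of the most open nodes lower their preferences to any fixed positive values.

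## 1. Introduction

Users of a social network differ in how much they are willing to disclose. Zhen, Xu and Wang (2024) accommodate this by giving node $i$ a preference $f_i\in[0,1]$ and reporting each potential edge $(i,j)$, in each layer, truthfully with probability $(1+f_if_j)/2$. Their mechanism extends the uniform edge flipping studied by Hehir, Slavković and Niu (2022). For $n$ nodes, $L$ layers and edge probabilities of order $s_n$, they give an upper bound on the Hamming error of a tensor method. If some preferences stay away from $1$, their theorem requires $nLs_n^2\gg\log n$. They give no lower bound, so it remains to determine how far this can be improved and whose preferences set the limit.

Exact limits are known when the information carried by a node pair is uniformly of order $1/n$. The homogeneous case is treated by Deshpande, Abbe and Montanari (2017) and Lelarge and Miolane (2019), and Gaussian models with finitely many node types by Alberici et al. (2021) and Behne and Reeves (2022). Closest to our work, Guionnet et al. (2022) obtain the free energy for general channels whose Fisher information profile is bounded above and below. Personalized flipping falls outside this theory when preferences approach $1$. Its profile is then unbounded, and the associated integral operator need not be compact.

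In this paper, we study two symmetric communities with random labels, known parameters and no degree heterogeneity, in the sparse regime where the total signal strength is of constant order. We derive the exact limiting Hamming error for every limiting preference distribution on $(0,1]$, and show that no entrywise mechanism with the same budgets does better. We then identify three behaviors, according to the mass of preferences near $1$. With little mass there is an ordinary square-root transition, and with much mass there is no threshold. Our main result concerns the boundary case, which includes the distribution $\mathrm{Unif}(0.95,1)$ used by Zhen et al. There the threshold is set by the constant $\pi$ in Hilbert's inequality, and the optimal error leaves $1/2$ more slowly than any power.

Singularities of this type are known for percolation and the Ising model on growing graphs (Bollobás, Janson and Riordan, 2005; Riordan, 2005; Bauer, Coulomb and Dorogovtsev, 2005). In statistical inference, Ding et al. (2021) proved a rate $\exp(-\Theta(\eta^{-1/2}))$ for planted matching. We know of no earlier such theorem for community detection. Our upper and lower bounds have the same exponent and differ only by a constant factor.

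Section 2 describes the model and the privacy constraint. Section 3 introduces the limiting equation and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Multi-layer Networks with Two Communities

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{-1,1\}$. Given $\sigma$, the entries $A_{ijl}$, for $i<j$ and $l\le L$, are independent Bernoulli variables, with mean $a_l$ if $\sigma_i=\sigma_j$ and $b_l$ otherwise. The number $L$ and the probabilities may depend on $n$, and $a_l-b_l$ may have either sign. This is a submodel of the degree-corrected model of Zhen et al. The Hamming error of $\hat\sigma\in\{-1,1\}^n$, minimized over relabelings, is

$$\mathrm{Err}(\hat\sigma,\sigma)=\frac12-\frac{|\hat\sigma^\top\sigma|}{2n}.$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The variable $Z$ is standard normal with distribution function $\Phi$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

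### 2.2 Heterogeneous Differential Privacy

The preferences $f_1,\dots,f_n\in[0,1]$ define the budgets

$$\epsilon_{ij}=\log\frac{1+f_if_j}{1-f_if_j}.$$

**Definition 1.** A mechanism is *admissible* if it passes the entries $A_{ijl}$ independently through channels $Q_{ijl}$, with arbitrary output spaces, such that $Q_{ijl}(\cdot\mid x)\le e^{\epsilon_{ij}}Q_{ijl}(\cdot\mid 1-x)$ for $x\in\{0,1\}$. An infinite budget imposes no constraint.

This is the heterogeneous edge local differential privacy of Zhen et al., applied entrywise. We study

$$\mathrm{Err}_n^*=\inf\ \mathbb E\,\mathrm{Err}(\hat\sigma,\sigma),$$

where the infimum is over admissible mechanisms and estimators based on their output. Both may use all the $a_l$, $b_l$ and $f_i$.

## 3. Proposed Method

### 3.1 Optimality of Personalized Edge Flipping

The choice of mechanism is settled by a known property of randomized response (see Kairouz, Oh and Viswanath, 2015).

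**Lemma 1.** *The output of every admissible mechanism can be simulated from the output of personalized edge flipping.*

It therefore suffices to study the flipped network. Lemma 1 also lets the analyst lower any preference after the release.

### 3.2 The Effective Signal of a Node

In a sparse flipped network, the information carried by a pair with preferences $f,f'$ is proportional to

$$k(f,f')=\frac{f^2f'^2}{1-f^2f'^2}.$$

For a probability measure $\mu$ on $(0,1]$, let $Tq(f)=\int k(f,f')q(f')\,\mu(df')$. Let $\|T\|\in(0,\infty]$ be its norm on $L^2(\mu)$, which is infinite if $\mu\{1\}>0$. Put $\psi(h)=\mathbb E\tanh^2(h+\sqrt hZ)$ and $\psi(\infty)=1$, and consider nonnegative solutions of

$$h=\lambda T\psi(h)\ \text{ on }[0,1),\qquad h(1)=\infty. \tag{3.1}$$

A *subsolution* satisfies (3.1) with $\le$ in place of the first equality. A solution is *nonzero* if it does not vanish identically on $(0,1)$.

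**Lemma 2.** *Equation (3.1) has a largest solution $h_\lambda$, which dominates every subsolution and is nondecreasing in $\lambda$. There is at most one nonzero solution, and one exists if and only if $\lambda>\lambda_c(\mu):=1/\|T\|$.*

The value $h_\lambda(f)$ will be the signal-to-noise ratio available for classifying a node with preference $f$. Accordingly, define

$$R_\mu(\lambda)=\int\Phi\big(-\sqrt{h_\lambda(f)}\big)\,\mu(df),\qquad \mathrm{Adv}_\mu(\lambda)=\tfrac12-R_\mu(\lambda).$$

The following estimator approaches this error. Its second step is not claimed to run in polynomial time.

**Algorithm 1.** The inputs are the flipped network, the parameters, and a level $\rho\in(0,1)$.

1. Use Lemma 1 to lower each preference to $f_i\wedge\rho$, and call the resulting network $Y$.
2. Compute $G=\mathbb E[\sigma\sigma^\top\mid Y]$.
3. Return the signs of a leading eigenvector of $G$, breaking ties arbitrarily.

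## 4. Theory

We make two assumptions as $n\to\infty$.

**Assumption 1.** $\max_l(a_l+b_l)\to0$ and $n\sum_{l=1}^L(a_l-b_l)^2\to\lambda\in(0,\infty)$.

**Assumption 2.** The preferences are deterministic, and their empirical distribution converges weakly on $[0,1]$ to a measure $\mu$ with $\mu\{0\}=0$.

Assumption 1 places no restriction on $L$. If $|a_l-b_l|\asymp s_n$, then $\lambda\asymp nLs_n^2$. Assumption 2 holds almost surely for preferences drawn independently from $\mu$, and it allows nodes to give up their privacy entirely.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\mathrm{Err}_n^*=R_\mu(\lambda).$$

*The expected error of Algorithm 1 tends to this value as $n\to\infty$ and then $\rho\uparrow1$. The value is below $1/2$ if and only if $\lambda>\lambda_c(\mu)$.*

Unless $\mu\{1\}=1$, the error $R_\mu(\lambda)$ is positive for every finite $\lambda$, and it tends to zero as $\lambda\to\infty$. In this submodel, any fixed accuracy is therefore attainable without the logarithmic factor of Zhen et al., while consistency at finite $\lambda$ is impossible.

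The next theorem says when there is a threshold, and describes the cases on either side of the boundary. From here on, constants may depend on $\mu$ but not on $\lambda$.

**Theorem 2.** *Let $\mu$ be a probability measure on $(0,1]$.*

1. *$\lambda_c(\mu)>0$ if and only if $\sup_{0<t\le1}\mu([1-t,1])/t<\infty$.*
2. *If $\int(1-f)^{-1}\mu(df)<\infty$, then $\lambda_c>0$ and $\mathrm{Adv}_\mu(\lambda)\asymp\sqrt{\lambda-\lambda_c}$ as $\lambda\downarrow\lambda_c$.*
3. *If $\mu([1-t,1])\asymp t^\alpha$ with $0<\alpha<1$, then $\lambda_c=0$. As $\lambda\downarrow0$, $\mathrm{Adv}_\mu(\lambda)\asymp\lambda^{\min(\alpha,1/2)/(1-\alpha)}$, with an extra factor $\log(1/\lambda)$ when $\alpha=1/2$.*

Part 1 is the classical Carleson condition for boundedness of a positive Hankel operator (Widom, 1966). A preference density that is positive and finite at $1$ satisfies this condition, but is covered by neither part 2 nor part 3.

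**Assumption 3.** The measure $\mu$ has a density $p$ with $p_1-C_0(1-f)\le p(f)\le p_1$ on $(0,1)$, for some constants $p_1,C_0>0$.

This includes every $\mathrm{Unif}(a,1)$ with $0\le a<1$.

**Theorem 3.** *Under Assumption 3, $\lambda_c(\mu)=2/(\pi p_1)$, and*

$$\mathrm{Adv}_\mu\big((1+\eta)\lambda_c\big)\asymp\exp\Big(-\frac{\pi^2}{\sqrt{32\,\eta}}\Big)\qquad\text{as }\eta\downarrow0. \tag{4.1}$$

Together with Theorem 1, this shows that just above the threshold every admissible mechanism and every estimator gains less than any power of $\eta$ over guessing. The threshold depends on the preferences only through $p_1$. The following corollary makes the role of the most open nodes explicit.

**Corollary 1.** *Suppose Assumption 3 holds. For $\beta\in(0,1)$, choose $\rho$ with $\mu((\rho,1])=\beta$.*

1. *Replace each preference $f\le\rho$ by $\tau(f)\in(0,f]$, for any fixed measurable $\tau$. The threshold remains $2/(\pi p_1)$, and (4.1) still holds, with constants that may also depend on $\beta$ and $\tau$.*
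2. *Instead, replace each preference $f>\rho$ by $\rho$. As $\beta\downarrow0$, the threshold becomes*

$$\frac{2}{\pi p_1}\Big(1+\frac{\pi^4}{2\log^2(1/\beta)}+O\big(\log^{-3}(1/\beta)\big)\Big).$$

Thus a fraction $1-\beta$ of the users can demand much stronger privacy without moving the threshold. A slight increase in the privacy of the remaining fraction $\beta$ moves it by more than any power of $\beta$. Part 2 is an analogue of the finite-section formula of de Bruijn and Wilf (1962) for Hilbert's inequality.

## 5. Examples

We apply the theorems, within our model, to preference distributions of the kinds simulated by Zhen et al.

**Example 1.** Let $\mu=\mathrm{Unif}(0,b)$ with $b<1$. Theorem 2 gives a square-root transition. The same holds when all edges have a common finite budget $\epsilon>0$, in which case $\lambda_c=\sinh^{-2}(\epsilon/2)$.

**Example 2.** Let $\mu=\mathrm{Unif}(0.95,1)$. Theorem 3 gives $\lambda_c=1/(10\pi)\approx0.032$, whereas giving everyone the mean preference $0.975$ yields $\lambda_c\approx0.107$. The benefit of the lower threshold appears slowly. The exponential in (4.1) is about $4\times10^{-3}$ at $\eta=0.1$, and about $3\times10^{-8}$ at $\eta=0.01$.

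**Example 3.** Let a fraction $\kappa>0$ of the nodes choose $f=1$ and the rest choose $f_0\in(0,1)$. There is no threshold. The optimal error is $(1-\kappa)\Phi(-\sqrt h)$, where $h$ is the unique positive solution of

$$h=\lambda\Big(\frac{\kappa f_0^2}{1-f_0^2}+\frac{(1-\kappa)f_0^4}{1-f_0^4}\,\psi(h)\Big).$$

## 6. Conclusions

For two symmetric communities in a sparse multi-layer network, we have determined the best limiting error allowed by personalized entrywise privacy. The distribution of preferences near $1$ governs the onset of detection, and uniform preferences reaching $1$ produce a transition of infinite order.

The limit $n\to\infty$ is taken before $\lambda\downarrow\lambda_c$, and we give no finite-sample rate. The lower bound does not cover mechanisms that randomize several entries jointly. Efficient estimation, unknown parameters and more than two communities are left open.

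## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix an entry, and write $\theta=(1+f_if_j)/2$ and $Q_x=Q_{ijl}(\cdot\mid x)$. If $\theta=1/2$, then $Q_0=Q_1$ and the claim is trivial. Otherwise, since $e^{\epsilon_{ij}}=\theta/(1-\theta)$,

$$Q'_x=\frac{\theta Q_x-(1-\theta)Q_{1-x}}{2\theta-1}$$

is a probability measure. It satisfies $\theta Q'_x+(1-\theta)Q'_{1-x}=Q_x$, so we apply $Q'$ to the flipped bit. ∎

We next record some facts about the scalar channel $h\sigma_1+\sqrt hZ$. Let $W$ have characteristic function $\operatorname{sech}$, so that $\mathbb EW^2=1$ and $\mathbb EW^4=5$. A Gaussian change of measure gives

$$1-\psi(h)=e^{-h/2}\,\mathbb E\operatorname{sech}(\sqrt hZ)=\mathbb Ee^{-h(1+W^2)/2}.$$

Hence $\psi'>0$, $\psi''<0$, and $\psi(h)/h$ is strictly decreasing. For $h>0$,

$$h-h^2\le\psi(h)<h,\qquad 1-\psi(h)\le e^{-h/2}. \tag{A.1}$$

On bounded sets, $\psi(h)\asymp h$ and $h-\psi(h)\asymp h^2$. The Bayes error of the channel is $\Phi(-\sqrt h)$, so $\mathbb E|\tanh(h+\sqrt hZ)|=1-2\Phi(-\sqrt h)$. Its mutual information $\iota(h)$ satisfies $\iota(0)=0$, $\iota(\infty)=\log2$ and $\iota'=(1-\psi)/2$ (Guo, Shamai and Verdú, 2005).

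*Proof of Lemma 2.* The argument follows the treatment of branching processes by Bollobás, Janson and Riordan (2007). Let $h^{(0)}=\infty$, and let $h^{(r+1)}=\lambda T\psi(h^{(r)})$ on $[0,1)$, with value $\infty$ at $1$. The iterates decrease and dominate every subsolution. For $r\ge1$ they are uniformly bounded and Lipschitz on each $[0,\rho]$ with $\rho<1$. They therefore converge locally uniformly to a largest solution, which is monotone in $\lambda$.

Let $h_1\le h_2=h_\lambda$ be nonzero solutions. Both are positive on $(0,1)$. With $q_i=\psi(h_i)$, symmetry of $k$ and Tonelli's theorem give

$$\int_{(0,1)}(q_2-q_1)h_1\,d\mu\ge\int_{(0,1)}q_1(h_2-h_1)\,d\mu.$$

The left side is finite by (A.1), so $\int_{(0,1)}(q_1h_2-q_2h_1)\,d\mu\le0$. Since $\psi(h)/h$ is strictly decreasing, $h_1=h_2$ almost everywhere, and then everywhere by (3.1).

The last claim is immediate if $\mu\{1\}>0$, so assume $\mu\{1\}=0$. If $\lambda\|T\|\le1$, a nonzero solution would satisfy $\|h\|_{L^2}\le\|\psi(h)\|_{L^2}<\|h\|_{L^2}$, which is impossible. If $\lambda\|T\|>1$, the restriction of $\lambda T$ to some $(0,\rho]$ has norm above $1$. Its kernel is bounded and positive, so it has a bounded nonnegative leading eigenfunction. By (A.1), a small multiple of this function, extended by zero, is a subsolution. ∎

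### A.2 Two Auxiliary Lemmas

Let $Y_{ij}$ collect the $L$ flipped entries of a pair, and let $P_{ij}^\pm$ be its law when $\sigma_i\sigma_j=\pm1$. Write

$$\bar P_{ij}=\tfrac12(P^+_{ij}+P^-_{ij}),\qquad dP^\pm_{ij}=(1\pm X_{ij})\,d\bar P_{ij},\qquad S_{ij}=\bar{\mathbb E}X_{ij}^2,$$

where $\bar{\mathbb E}$ is expectation under the product of the $\bar P_{ij}$. Then $|X_{ij}|\le1$ and $\bar{\mathbb E}X_{ij}=0$. Put $k_{ij}=k(f_i,f_j)$.

**Lemma 3.** *Under Assumption 1, for each $\rho<1$ and uniformly over pairs with $f_i\wedge f_j\le\rho$,*

$$nS_{ij}=\lambda k_{ij}+o(1),\qquad \bar{\mathbb E}X_{ij}^4=O(n^{-2}). \tag{A.2}$$

*Proof.* Put $t=f_if_j$, $\Delta_l=a_l-b_l$ and $t_l=t(1-a_l-b_l)$. Recode the flipped bit in layer $l$ as $y\in\{-1,1\}$, so that its mean under $P^\pm$ is $t_l\mp t\Delta_l$. Relative to the law with mean $t_l$, its density is $1\pm\xi_l$, where $\xi_l=-t\Delta_ly/(1+t_ly)$. Under that reference law, $\xi_l$ has mean zero and variance $v_l=t^2\Delta_l^2/(1-t_l^2)$. Also $|\xi_l|\le|\Delta_l|/(1-\rho)$.

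We have $X_{ij}=\tanh U$ with $U=\sum_l\operatorname{artanh}\xi_l$. Under either $P^\pm$, the summands are independent and $O(|\Delta_l|)$, with mean $O(\Delta_l^2)$ and second moment $v_l+O(|\Delta_l|^3)$. Since $\sum_l\Delta_l^2=O(1/n)$,

$$\mathbb EU^2=\sum_lv_l+O(n^{-3/2}),\qquad \mathbb EU^4=O(n^{-2}).$$

The claim follows from $0\le U^2-\tanh^2U\le U^4$ and $\max_l|t_l-t|\to0$. ∎

We now use the pinning device of Montanari (2008). Let $M=\lfloor\sqrt n\rfloor$, and choose a number uniformly from $\{0,\dots,M-1\}$. Sample that many nodes uniformly with replacement, and let $\Pi$ record their identities and labels. Define

$$m=\mathbb E[\sigma\mid Y,\Pi],\qquad \Sigma=\mathrm{Cov}(\sigma\mid Y,\Pi),\qquad H(f)=\frac\lambda n\sum_jk(f,f_j)m_j^2.$$

Let $\mathcal F_i$ be generated by $\Pi$ and the pairs not containing $i$. Define $m^i,\Sigma^i,H^i$ in the same way, conditioning on $\mathcal F_i$ instead. Then

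$$\mathbb E\|\Sigma\|_F^2\le n^2/M,\qquad \mathbb E\|\Sigma^i\|_F^2\le n^2/M. \tag{A.3}$$

Indeed, by Cauchy–Schwarz, revealing $\sigma_{j'}$ increases the conditional expectation of $m_j^2$ by at least $\Sigma_{jj'}^2$. One more random label thus increases $\mathbb E\|m\|^2$ by at least $\mathbb E\|\Sigma\|_F^2/n$, and the total increase over $M$ steps is at most $n$. The same argument applies to $\Sigma^i$.

**Lemma 4.** *Suppose that the pair observations are independent given $\sigma$ and satisfy (A.2). Let $u(x)$ be $x^2$ or $|x|$, and put $\Psi_u(h)=\mathbb Eu(\tanh(h+\sqrt hZ))$. For $\rho<1$ and uniformly bounded deterministic weights $d_i$,*

$$D(m):=\frac1n\sum_{i:f_i\le\rho}d_i\big\{u(m_i)-\Psi_u(H(f_i))\big\}\longrightarrow0\quad\text{in }L^2.$$

*Proof.* This is a cavity computation. All estimates are uniform over $i$ with $f_i\le\rho$, for which $S_{ij}=O(1/n)$ for every $j$. Let $\langle\cdot\rangle_i$ average the labels under their law given $\mathcal F_i$. Products and sums over $j$ exclude $i$.

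*Step 1: removing a node changes $m$ little.* Put $p_\sigma=\prod_j(1+\sigma_i\sigma_jX_{ij})$. Given $\mathcal F_i$, the row $Y_{i\cdot}$ has density $\langle p_\sigma\rangle_i$, and $m-m^i=\langle(\sigma-m^i)p_\sigma\rangle_i/\langle p_\sigma\rangle_i$. By Cauchy–Schwarz,

$$\mathbb E\big[\|m-m^i\|\mid\mathcal F_i\big]\le\|\Sigma^i\|^{1/2}\big(\bar{\mathbb E}\langle p_\sigma^2\rangle_i\big)^{1/2}=\|\Sigma^i\|^{1/2}\prod_j(1+S_{ij})^{1/2}.$$

By (A.3), $\mathbb E\|m-m^i\|=o(\sqrt n)$.

*Step 2: the law of $m_i$.* Node $i$ is unpinned with probability $1-o(1)$. On this event, given $\mathcal F_i$, the label $\sigma_i$ is uniform and independent of the others. Given also $\sigma_i=e$, the row has density $\Lambda=\langle\prod_j(1+e\sigma_jX_{ij})\rangle_i$. We compare it with $\Lambda^0=\prod_j(1+em_j^iX_{ij})$.

For $z\in[-1,1]^n$, let $F(z)=\prod_j(1+S_{ij}z_j)=\exp(\sum_jS_{ij}z_j)+O(1/n)$. With entrywise products and an independent copy $\sigma'$ under $\langle\cdot\rangle_i$,

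$$\bar{\mathbb E}(\Lambda-\Lambda^0)^2=\langle F(\sigma\sigma')\rangle_i-2\langle F(\sigma m^i)\rangle_i+F(m^im^i).$$

The sums $\sum_jS_{ij}\sigma_j\sigma'_j$ and $\sum_jS_{ij}\sigma_jm_j^i$ are bounded. Both have variance $O(\|\Sigma^i\|_F/n)$ and mean $\sum_jS_{ij}(m^i_j)^2=H^i(f_i)+o(1)$. By (A.3), the two joint laws of $(\sigma_i,Y_{i\cdot})$ are at expected total variation distance $o(1)$. The corresponding posterior means of $\sigma_i$ differ in $L^1$ by at most four times this distance.

Under $\Lambda^0$, the posterior mean is $\tanh(\sum_j\operatorname{artanh}V_j)$, where $V_j=m_j^iX_{ij}$. Given $e$, the $V_j$ are independent, with

$$\mathbb EV_j=eS_{ij}(m^i_j)^2,\qquad \mathbb EV_j^2=S_{ij}(m^i_j)^2+O(n^{-3/2}),\qquad \mathbb E|V_j|^3=O(n^{-3/2}).$$

In particular $\sum_j|V_j|^3\to0$ in probability, so $\operatorname{artanh}$ may be dropped. Lindeberg's replacement argument and the evenness of $u$ now give

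$$\mathbb E\Big|\mathbb E[u(m_i)\mid\mathcal F_i]-\Psi_u(H^i(f_i))\Big|\to0.$$

*Step 3: averaging.* The functions $D(m)$ and $\Psi_u(H(f_i))$ of $m$ are bounded. They are uniformly continuous for the norm $\|\cdot\|/\sqrt n$, with a modulus independent of $n$. Expanding one factor of $D(m)^2$ and applying Step 1 gives

$$\mathbb ED(m)^2=\frac1n\sum_{i:f_i\le\rho}d_i\,\mathbb E\Big[D(m^i)\big\{u(m_i)-\Psi_u(H^i(f_i))\big\}\Big]+o(1).$$

Since $D(m^i)$ is $\mathcal F_i$-measurable, Step 2 shows that this tends to zero. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Write $H\preceq h$ if $\sup_{f\le\rho}(H(f)-h(f))_+\to0$ in probability for every $\rho<1$. Suppose $H\preceq h$, where $h$ is continuous on $[0,1)$ and $h(1)=\infty$. Then, for every continuous $\varphi\ge0$ on $[0,1]$,

$$\frac1n\sum_i\varphi(f_i)u(m_i)\le\int\varphi\,\Psi_u(h)\,d\mu+o_p(1), \tag{A.4}$$

where $\Psi_u(\infty)=1$. To see this, choose $\rho$ that is not an atom of $\mu$. Use Lemma 4 and the monotonicity of $\Psi_u$ for $f_i\le\rho$, use $u(m_i)\le1$ for the other nodes, and let $\rho\uparrow1$. This step needs no control of pairs with very large budgets.

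Since $m_j^2\le1$, we have $H\preceq h^{(1)}$. If $H\preceq h^{(r)}$, apply (A.4) with $u(x)=x^2$ and $\varphi=k(f,\cdot)$. Together with equicontinuity on $[0,\rho]$, this gives $H\preceq h^{(r+1)}$. Hence $H\preceq h_\lambda$, and (A.4) holds with $h=h_\lambda$.

For any estimator, (A.3) and (A.4) give

$$\mathbb E|\hat\sigma^\top\sigma|\le\mathbb E\|m\|_1+(n\,\mathbb E\|\Sigma\|)^{1/2}\le n\{1-2R_\mu(\lambda)\}+o(n).$$

By Lemma 1, $\liminf\mathrm{Err}^*_n\ge R_\mu(\lambda)$.

**Upper bound when all $f_i\le\rho<1$.** We use an area argument in the spirit of Deshpande, Abbe and Montanari (2017).

*Step 1: a deterministic inequality.* Put

$$q_s=\psi(h_s),\qquad \Gamma(s)=\int q_s\,Tq_s\,d\mu,\qquad \bar k=\int T1\,d\mu.$$

One-sided limits of $h_s$ in $s$ solve (3.1). Lemma 2 therefore shows that $s\mapsto q_s$ is monotone and continuous in $L^1(\mu)$. Consider

$$\mathcal I(s,q)=\frac s4\int(1-q)\,T(1-q)\,d\mu+\int\iota(sTq)\,d\mu.$$

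At $(s,q_s)$, its derivative in $q$ vanishes and its derivative in $s$ is $(\bar k-\Gamma(s))/4$. Since $k$ and $\iota''$ are bounded, the Taylor remainder is $O((|s'-s|+\|q_{s'}-q_s\|_{L^1})^2)$, locally uniformly. The path $q_s$ is continuous and of bounded variation, so summing over fine partitions gives

$$\mathcal I(s,q_s)=\frac14\int_0^s(\bar k-\Gamma(s'))\,ds'.$$

For $s\ge s_0>\lambda_c$ we have $h_s\ge(s/s_0)h_{s_0}$, which tends to infinity on $(0,1)$. As $\mathcal I(s,q_s)\ge\int\iota(h_s)\,d\mu$, it follows that

$$\frac14\int_0^\infty(\bar k-\Gamma(s))\,ds\ge\log2. \tag{A.5}$$

*Step 2: comparison with the mutual information.* For $t>0$, let $Y^t$ contain $\lfloor t\rfloor$ copies of each $Y_{ij}$, independent given $\sigma$. Independently for each pair, it contains one more copy with probability $t-\lfloor t\rfloor$. Lemma 3, applied with repeated layers, shows that $Y^t$ satisfies (A.2) with $t\lambda$ in place of $\lambda$. Define $m,\Sigma,H$ for this experiment, and put

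$$G=\mathbb E[\sigma\sigma^\top\mid Y^t],\qquad G'=\Sigma+mm^\top,\qquad \Gamma_n(t)=n^{-2}\sum_{i,j}k_{ij}\,\mathbb EG_{ij}^2.$$

Since $G=\mathbb E[G'\mid Y^t]$, the bounds (A.3), $H\preceq h_{t\lambda}$ and (A.4) yield

$$\Gamma_n(t)+n^{-2}\sum_{i,j}k_{ij}\,\mathbb E(G'_{ij}-G_{ij})^2=\frac1{t\lambda n}\,\mathbb E\sum_im_i^2H(f_i)+o(1)\le\Gamma(t\lambda)+o(1). \tag{A.6}$$

Let $I_n(t)=I(\sigma;Y^t)$, which is continuous and piecewise polynomial. Its derivative is the sum over pairs of the information in that pair's optional copy, given all other observations. Conditioning on a further observation can only reduce this information. So, for fresh copies $Y'_{ij}$,

$$I_n'(t)\ge\sum_{i<j}I(\sigma;Y'_{ij}\mid Y^t)=\sum_{i<j}\Big\{\tfrac12S_{ij}(1-\mathbb EG_{ij}^2)+O(n^{-3/2})\Big\}.$$

Here we used $\bar{\mathbb E}(1+zX_{ij})\log(1+zX_{ij})=z^2S_{ij}/2+O(\bar{\mathbb E}|X_{ij}|^3)$ with $z=\pm1$ and $z=G_{ij}$. As $I_n\le n\log2$, every fixed $t_1$ satisfies

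$$\limsup_n\frac\lambda4\int_0^{t_1}(\bar k-\Gamma_n(t))\,dt\le\log2. \tag{A.7}$$

Suppose that $\Gamma_n(1)\le\Gamma(\lambda)-2\delta$ along a subsequence, for some $\delta>0$. Since $\Gamma_n$ is nondecreasing and $\Gamma$ is continuous, $\Gamma_n(t)\le\Gamma(t\lambda)-\delta$ on a fixed interval to the left of $1$. Elsewhere $\limsup\Gamma_n(t)\le\Gamma(t\lambda)$ by (A.6). Fatou's lemma and (A.5) then contradict (A.7) for large $t_1$. Thus $\Gamma_n(1)\to\Gamma(\lambda)$.

*Step 3: recovering the labels.* Take $t=1$ and $h=h_\lambda$. The inequality in (A.6) is now an asymptotic equality, which has two consequences.

First, $k_{ij}\ge f_i^2f_j^2$, $\mu\{0\}=0$ and (A.3) imply $\mathbb E\|G-mm^\top\|_F^2=o(n^2)$.

Second, $H\preceq h$ and Lemma 4 imply

$$\int h\psi(h)\,d\mu\le\frac1n\,\mathbb E\sum_ih(f_i)\,\psi(H(f_i))+o(1).$$

Use $H\preceq h$ again, together with $(h-H)_+\le h$ and the positive lower bound for $\psi'$ on bounded sets. This gives $n^{-1}\mathbb E\sum_i(H(f_i)-h(f_i))^2\to0$. By Lemma 4, $\mathbb E\|m\|_1/n\to1-2R_\mu(\lambda)$.

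Let $vv^\top$ be a best rank-one approximation of $G$, and let $e\in\{-1,1\}$ minimize $\|v-em\|$. Then

$$\|v-em\|^4\le\|v-m\|^2\|v+m\|^2\le2\|vv^\top-mm^\top\|_F^2\le8\|G-mm^\top\|_F^2.$$

The sign $e$ is a function of $(Y,\Pi)$. Therefore $\hat\sigma=\operatorname{sign}(v)$, which does not use $\Pi$, satisfies

$$\mathbb E|\hat\sigma^\top\sigma|\ge\mathbb E[e\,\hat\sigma^\top m]\ge\mathbb E\|m\|_1-2\,\mathbb E\|v-em\|_1=n\{1-2R_\mu(\lambda)\}+o(n).$$

**Upper bound in general.** Let $\mu_\rho$ be the law of $f\wedge\rho$. By the above, Algorithm 1 has limiting error $R_{\mu_\rho}(\lambda)$. The case $\lambda\le\lambda_c(\mu)$ is trivial because $\mathrm{Err}\le1/2$, so suppose $\lambda>\lambda_c(\mu)$.

The largest solution for $\mu_\rho$, evaluated at $f\wedge\rho$, is the largest fixed point on $[0,1]$ for the measure $\mu$ and the kernel $k(f\wedge\rho,f'\wedge\rho)$. As $\rho\uparrow1$, these kernels increase to $k$ and their norms increase to $\|T\|$. The fixed points therefore increase and are eventually positive on $(0,1]$. By monotone convergence, their limit is a fixed point for $k$, which is infinite at $1$ if $\mu\{1\}>0$. By Lemma 2 it equals $h_\lambda$ almost everywhere. Hence $R_{\mu_\rho}(\lambda)\to R_\mu(\lambda)$. ∎

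### A.4 Proof of Theorem 2

Write $h=h_\lambda$. We use $\mathrm{Adv}_\mu(\lambda)\asymp\int\min(1,\sqrt h)\,d\mu$, the bound $k(f,f')\ge f^2f'^2$, and

$$\frac{f^2f'^2}{2(2-f-f')}\le k(f,f')\le\frac{f^2f'^2}{\max(1-f,1-f')}. \tag{A.8}$$

*Part 1.* Testing $T$ on the indicator of $[1-t,1]$ gives $\|T\|\ge\mu([1-t,1])/(64t)$ for $t\le1/2$. Conversely, suppose $\mu([1-t,1])\le Ct$ for all $t$. The function $s\mapsto s^{-1/2}/\max(1-f,s)$ is decreasing, so

$$\int\frac{k(f,f')}{\sqrt{1-f'}}\,\mu(df')\le C\int_0^\infty\frac{s^{-1/2}\,ds}{\max(1-f,s)}=\frac{4C}{\sqrt{1-f}}.$$

Schur's test gives $\|T\|\le4C$.

*Part 2.* By (A.8), $T$ is Hilbert–Schmidt, and $h$ is uniformly bounded on $[0,1)$ for $\lambda_c<\lambda\le2\lambda_c$. Put $N=\int f^2h\,d\mu$. Splitting the integral in (3.1) at a fixed point close to $1$ gives $\|h\|_\infty\le CN+\|h\|_\infty/2$. Together with $k\ge f^2f'^2$, this shows that $cf^2N\le h(f)\le CN$.

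Let $\varphi=\lambda_cT\varphi$ be a nonnegative leading eigenfunction with $\int\varphi\,d\mu=1$. Then $\varphi\ge cf^2$, so $\int\varphi h\,d\mu\asymp N$ and $\int\varphi h^2\,d\mu\asymp N^2$. Integrating (3.1) against $\varphi$ gives

$$(1-\lambda_c/\lambda)\int\varphi h\,d\mu=\int\varphi\,\{h-\psi(h)\}\,d\mu\asymp N^2.$$

Thus $N\asymp\lambda-\lambda_c$, and the claim follows.

*Part 3.* Now put $N=\int\psi(h)\,d\mu$. Then $h(f)\le\lambda N/(1-f)$, and so

$$N\le\int\min\{1,\lambda N/(1-f)\}\,d\mu\le C(\lambda N)^\alpha.$$

Hence $h(f)\le C\lambda^{1/(1-\alpha)}/(1-f)$.

For the reverse bound, let $t_0=\delta\lambda^{1/(1-\alpha)}$ and $E=[1-t_0,1)$. By (A.8),

$$\lambda T\psi(1_E)(f)\ge c\,\delta^{\alpha-1}\frac{f^2t_0}{1-f+t_0}.$$

For a small fixed $\delta$, the right side is at least $1$ on $E$. Thus $1_E$ is a subsolution, and $h$ is at least the right side everywhere. Combining the two bounds,

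$$\mathrm{Adv}_\mu(\lambda)\asymp\int\min\Big(1,\sqrt{\frac{t_0}{1-f}}\Big)d\mu\asymp\int_0^1\min(1,t_0/y^2)^\alpha\,dy.$$

This has order $t_0^\alpha$, $t_0^{1/2}\log(1/t_0)$ or $t_0^{1/2}$ when $\alpha$ is below, equal to or above $1/2$, respectively. ∎

### A.5 Proof of Theorem 3

*Step 1: a convolution equation.* We index a preference $f$ by the budget $x=\log\{(1+f^2)/(1-f^2)\}$ of an edge between two nodes with that preference. Then $f^2=\tanh(x/2)$ and $e^x\le1/(1-f)$. Put

$$\gamma(x)=2\sinh(x/2),\qquad J(x)=\frac1{2\pi\cosh(x/2)}.$$

If $y$ corresponds to $f'$, direct substitution gives

$$k(f,f')=\frac\pi2\,\gamma(x)\gamma(y)J(x-y),\qquad \gamma(x)^2\,df=f^3\,dx.$$

The function $J$ is a probability density with $e^{-|x|/2}/(2\pi)\le J(x)\le e^{-|x|/2}/\pi$. It satisfies

$$\int J(x)e^{i\omega x}dx=\frac1{\cosh(\pi\omega)},\qquad \int J(x)e^{x/4}dx=\sqrt2.$$

Set $r=\lambda\pi p_1/2$ and $V(x)=f^3p(f)/p_1$. Assumption 3 gives $1-C_1e^{-x}\le V(x)\le\tanh(x/2)$ for $x>0$. With $h_\lambda=\gamma w$, equation (3.1) becomes

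$$w=rJ*g,\qquad g=1_{(0,\infty)}\,V\,\frac{\psi(\gamma w)}{\gamma}. \tag{A.9}$$

We use the first equation to define $w$ on all of $\mathbb R$. Since $\psi(h)\le\min(h,1)$,

$$0\le g(x)\le\min\{w(x),e^{-x/2}\}\,1_{(0,\infty)}(x). \tag{A.10}$$

If $g\ne0$, then $w>0$ everywhere and $r\int g=\int w>\int g$. So $h_\lambda$ vanishes on $(0,1)$ whenever $r\le1$.

From now on let $r=\cosh(\pi\omega)$ with $\omega>0$ small, and put $\ell=\pi/\omega$. In particular, $\omega\le1/4$ and $r\le2$. The function $s(x)=\sin(\omega x)/\omega$ satisfies $rJ*s=s$. We shall prove that, on $(0,1)$,

$$cf^2e^{-\ell/2}\le h_\lambda(f)\le\frac{Ce^{-\ell/2}}{1-f}. \tag{A.11}$$

The use of a half-period of a sine is familiar from fronts with a cutoff (Brunet and Derrida, 1997) and from growing random graphs. To lose only constant factors, we add a correction term in Step 2 and use an exact identity in Step 3.

*Step 2: the lower bound in (A.11).* Define

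$$\phi(x)=\Big\{s(x)+\tfrac18e^{-(\ell-x)/4}\Big\}1_{[0,\ell]}(x).$$

For $x\in[0,\ell]$, removing the parts of $s$ outside $[0,\ell]$ gives

$$rJ*(s1_{[0,\ell]})(x)=s(x)+rB(x)+rB(\ell-x),\qquad B(x)=\int_0^\infty J(x+z)s(z)\,dz.$$

From $s(z)\ge z-\omega^2z^3/6$ we get $B(x)\ge(2-16\omega^2)e^{-x/2}/\pi\ge e^{-x/2}/\pi$.

The convolution of $J$ with $e^{-(\ell-\cdot)/4}1_{[0,\ell]}$, evaluated at $x$, is at least

$$\sqrt2\,e^{-(\ell-x)/4}-\frac4\pi e^{-(\ell-x)/2}-\frac2\pi e^{-x/2}.$$

Since $r\ge1$ and $(\sqrt2-1)/8>1/20$, these estimates give

$$rJ*\phi(x)\ge\phi(x)+\tfrac1{20}\big\{e^{-x/2}+e^{-(\ell-x)/4}\big\},\qquad 0\le x\le\ell. \tag{A.12}$$

Let $\underline w(x_0+x)=A\phi(x)$ with $A=\delta e^{-(\ell+x_0)/2}$, where $x_0,\delta>0$ are to be chosen. By (A.1) and $\gamma(x)\le e^{x/2}$, for $y\in[0,\ell]$,

$$\frac1A\Big(V\frac{\psi(\gamma\underline w)}\gamma\Big)(x_0+y)\ge\phi(y)-C_1e^{-x_0-y}\phi(y)-\delta e^{-(\ell-y)/2}\phi(y)^2.$$

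We bound the two subtracted terms using $\phi(y)\le1+\min(y,\ell-y)$. Since $J(x-y)\le e^{-(x-y)/2}$, the convolution of the first with $rJ$ is at most $Ce^{-x_0}e^{-x/2}$. The second is at most $C\delta e^{-(\ell-y)/4}$, so its convolution is at most $C\delta e^{-(\ell-x)/4}$.

For all large $x_0$ and small $\delta$, chosen independently of $\omega$, the surplus in (A.12) absorbs both losses. Thus $\gamma\underline w$ is a subsolution. It is at least $ce^{-\ell/2}$ on $[x_0+1,x_0+2]$, which corresponds to a fixed set of positive $\mu$-measure. Substituting into (3.1) and using $k\ge f^2f'^2$ proves the lower bound in (A.11). With Step 1, it also proves $\lambda_c=2/(\pi p_1)$.

*Step 3: the upper bound in (A.11).* Let $\varphi(x)=s(x+5)$. Since $rJ*\varphi=\varphi$ and $g$ is integrable, (A.9) gives

$$\int_{\mathbb R}(w-g)\,\varphi\,dx=0. \tag{A.13}$$

We split this integral at $0$ and $\ell-8$. The middle part is nonnegative, because $w\ge g$ and $\varphi\ge0$ there.

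For the left part, write

$$e^{-x/2}w(x)=\frac r\pi\int_0^\infty\frac{e^{-y/2}g(y)}{1+e^{x-y}}\,dy.$$

This is nonincreasing in $x$, and lies between $w(0)$ and $2w(0)$ for $x\le0$. Hence, for small $\omega$,

$$\int_{-\infty}^0w\varphi\,dx\ge w(0)\Big\{\int_{-5}^0e^{x/2}\varphi\,dx-2\int_{-\infty}^{-5}e^{x/2}|x+5|\,dx\Big\}\ge\frac{11}2w(0), \tag{A.14}$$

because the expression in braces tends to $6-4e^{-5/2}>11/2$.

For the right part, write

$$\widetilde w(x):=e^{x/2}w(x)=\frac r\pi\int_0^\infty\frac{e^{y/2}g(y)}{1+e^{y-x}}\,dy.$$

By (A.10), $0\le\widetilde w'\le r/\pi\le1$. Put $x_1=\ell-5$. Then $\varphi(x_1+z)=-s(z)$, and

$$\big|e^{(x_1+z)/2}(w-g)(x_1+z)-\widetilde w(x_1)\big|\le1+|z|.$$

Consequently,

$$\int_{\ell-8}^\infty(w-g)\varphi\,dx\ge e^{-x_1/2}\Big\{-\widetilde w(x_1)\int_{-3}^\infty e^{-z/2}s(z)\,dz-C\Big\}.$$

As $\omega\to0$, the last integral tends to $\int_{-3}^\infty ze^{-z/2}dz=-2e^{3/2}<0$. The right part is therefore at least $-Ce^{-\ell/2}$.

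Now (A.13) and (A.14) give $w(0)\le Ce^{-\ell/2}$. For $x>0$ we have $h_\lambda=\gamma w\le e^xw(0)\le w(0)/(1-f)$, which completes (A.11).

*Step 4: conclusion.* Since $(1-f)^{-1/2}$ is $\mu$-integrable, (A.11) gives $\mathrm{Adv}_\mu(\lambda)\asymp e^{-\ell/4}$. With $r=1+\eta$,

$$\frac\ell4=\frac{\pi^2}{4\operatorname{arcosh}(1+\eta)}=\frac{\pi^2}{\sqrt{32\eta}}+O(\sqrt\eta).$$

This proves (4.1). ∎

### A.6 Proof of Corollary 1

*Part 1.* Set $\tau(f)=f$ for $f>\rho$, and let $h'$ be the largest solution for the new distribution. Since $k$ is increasing in each argument, $h'\circ\tau$ is a subsolution for $\mu$. The new advantage is therefore at most $\mathrm{Adv}_\mu(\lambda)$.

Conversely, in Step 2 of Section A.5, take $x_0$ so large that $\underline w$ is supported on preferences above $\rho$. The two distributions agree there, so $h'(f)\ge cf^2e^{-\ell/2}$. This gives the matching lower bound.

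*Part 2.* Let $\bar\epsilon=\log\{(1+\rho^2)/(1-\rho^2)\}$. By Assumption 3, $\bar\epsilon=\log(1/\beta)+O(1)$. Let $\lambda'_c$ be the new threshold. The subsolution from Step 2 remains valid when $x_0+\ell\le\bar\epsilon$, with $x_0$ independent of $\beta$. Hence

$$\lambda'_c\le\lambda_c\cosh\{\pi^2/(\bar\epsilon-x_0)\}.$$

For the other direction, take $\ell=\bar\epsilon+10$. In (A.9), $g$ becomes a measure on $[0,\bar\epsilon]$. It has a density bounded by $w$, and an atom at $\bar\epsilon$ of mass at most

$$\gamma(\bar\epsilon)^2\,\frac{\beta}{p_1}\,w(\bar\epsilon)\le w(\bar\epsilon),$$

since $\gamma(\bar\epsilon)^2\le1/(1-\rho)$ and $\beta\le p_1(1-\rho)$.

The function $\varphi$ is now symmetric about $\bar\epsilon/2$ and positive on $[0,\bar\epsilon]$, with $\varphi(\bar\epsilon)\le5$. Apply (A.14) on $(-\infty,0)$ and its reflection on $(\bar\epsilon,\infty)$. Then (A.13) gives

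$$0\ge\tfrac{11}2w(0)+\tfrac{11}2w(\bar\epsilon)-5w(\bar\epsilon),$$

which forces $w=0$. Thus $\lambda'_c\ge\lambda_c\cosh\{\pi^2/(\bar\epsilon+10)\}$. Expanding the two hyperbolic cosines proves the claim. ∎

## References

Alberici, D., F. Camilli, P. Contucci, and E. Mingione (2021). The multi-species mean-field spin-glass on the Nishimori line. *Journal of Statistical Physics* 182.

Bauer, M., S. Coulomb, and S. N. Dorogovtsev (2005). Phase transition with the Berezinskii–Kosterlitz–Thouless singularity in the Ising model on a growing network. arXiv:cond-mat/0501596.

Behne, J. K. and G. Reeves (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*. arXiv:2106.11950.

Bollobás, B., S. Janson, and O. Riordan (2005). The phase transition in the uniformly grown random graph has infinite order. *Random Structures & Algorithms* 26.

Bollobás, B., S. Janson, and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.

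Brunet, É. and B. Derrida (1997). Shift in the velocity of a front due to a cutoff. *Physical Review E* 56.

de Bruijn, N. G. and H. S. Wilf (1962). On Hilbert's inequality in $n$ dimensions. *Bulletin of the American Mathematical Society* 68.

Deshpande, Y., E. Abbe, and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference* 6.

Ding, J., Y. Wu, J. Xu, and D. Yang (2021). The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.

Guionnet, A., J. Ko, F. Krzakala, and L. Zdeborová (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Hehir, J., A. Slavković, and X. Niu (2022). Consistent spectral clustering of network block models under local differential privacy. *Journal of Privacy and Confidentiality* 12.

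Kairouz, P., S. Oh, and P. Viswanath (2015). The composition theorem for differential privacy. *ICML*.

Lelarge, M. and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* 173.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Riordan, O. (2005). The small giant component in scale-free random graphs. *Combinatorics, Probability and Computing* 14.

Widom, H. (1966). Hankel matrices. *Transactions of the American Mathematical Society* 121.

Zhen, Y., S. Xu, and J. Wang (2024). Consistent community detection in multi-layer networks with heterogeneous differential privacy. arXiv:2406.14772.
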